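# Exactly Learning Automata in Time Quadratic in the Cover Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a learner that must identify a deterministic finite automaton from a single walk, with no reset and no counterexamples. For automata with at most $n$ states and cover time at most $C$, we show that about $nC^2$ steps are necessary and sufficient, up to logarithmic factors. The lower bound holds even if resets are free. We also give an algorithm whose total running time is $\tilde O(nC^2+n^3C)$, which is optimal up to logarithmic factors when $C\ge n^2$. The previous bound, due to Ron and Rubinfeld, is $\tilde O(n^5C^3)$. When each observation is wrong with probability at most $1/2-\alpha$, we obtain running time $\tilde O(n^3C^2/\alpha^2)$, and we show that the exponents of $C$ and $1/\alpha$ cannot be lowered.

## 1 Introduction

This paper is about the cost of learning a deterministic finite automaton (DFA) $M$ by walking on it. The learner sees the output of its current state and decides which outgoing edge to follow. It cannot be put back in the start state, and nobody tells it whether a hypothesis is correct. When it stops, it must be able to predict the outputs along every continuation of its walk.

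In general this takes exponentially many steps, since a state may be hidden behind a combination lock [1]. Ron and Rubinfeld [15] proved that the problem is tractable when a random walk visits all the states quickly. Let $n$ bound the number of states of $M$ and let $C$ bound its cover time. They gave an algorithm that uses a reset and runs in time $\tilde O(nC^2)$, and one that uses no reset and runs in time $\tilde O(n^5C^3)$. (Their Theorem 2 states $\tilde O(n^5C^4)$. We compare with the smaller bound derived just before it.) They also treated outputs that are flipped with probability at most $1/2-\alpha$. We know of no later improvement of these bounds.

It is natural to ask how much of this cost is really due to the missing reset. We show that, in the worst-case number of steps, only a polylogarithmic factor is. The table lists our results, omitting factors polylogarithmic in $n$, $C$ and the inverse of the error probability. The lower bounds (Theorem 4) hold for $n\le C\le 2^{n/20}$, even for learners that have a reset.

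| | Ron and Rubinfeld | Upper bound here | Lower bound here |
|---|---|---|---|
| Steps, no noise | $n^5C^3$ | $nC^2$ (Theorem 1) | $nC^2$ |
| Time, no noise | $n^5C^3$ | $nC^2+n^3C$ (Theorem 2) | $nC^2$ |
| Time, with noise | $n^7C^4\alpha^{-2}+n^2C^2\alpha^{-4}$ | $n^3C^2\alpha^{-2}$ (Theorem 3) | $nC^2\alpha^{-2}$ |

The algorithms of [15], like those of Rivest and Schapire [14], replace the reset by a *homing sequence*, each of whose possible output sequences must determine the state reached. Such a sequence may need $n-1$ corrections, and a separate learner is run for each output sequence. We keep only one input sequence together with one output sequence, and call the pair a *landmark*. If two experiments that follow the landmark disagree, we append the experiment to the landmark and choose one of the two outcomes at random. In expectation this at least halves the number of states in which the landmark can end. Hence logarithmically many corrections and a single learner suffice.

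The remaining difficulty is to get back to the landmark after each experiment. Random search does this at the price of a factor $n$. We avoid that factor by learning the way back. The learner sees for itself whether it has arrived, so this second learning problem supplies its own counterexamples.

In the noisy case we repeat a string until the walk becomes periodic, and recover the outputs by voting. This idea comes from Dean et al. [5] and is used in [15]. We apply it to long batches of experiments, with a decoder that needs no estimate of the noise rate.

For the lower bound we place two locks in series. The learner can find out whether they have opened only by a test that closes both. Opening the first takes about $C$ steps, and this must be done again for each of about $nC$ guesses concerning the second.

**What remains open.** The algorithm of Theorem 1 uses exponential computation between steps. For $C<n^2$, the running time in Theorem 2 exceeds the lower bound by a factor of about $n^2/C$. With noise, a factor of about $n^2$ separates our bounds.

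### Other Related Work

Angluin [2] learns DFAs from membership and equivalence queries. Rivest and Schapire [14] reduce the number of queries and remove the reset, but still need counterexamples. Freund et al. [8] extend learnability in time polynomial in the cover time to automata whose states output coins of arbitrary bias, a model we do not treat. Later methods for learning without a reset, such as hW-inference [9] and its extensions [7], are heuristic. Bender et al. [4] map a directed graph with the help of a pebble. Our landmark plays a similar role, but it has to be built from the outputs.

Several of our tools are borrowed. Repeating randomly chosen experiments in order to expose a contradiction appears in [14] and in the checking sequences of Yannakakis and Lee [18]. A landmark that can end in only one state is what symbolic dynamics calls a synchronizing word. Section 4.1 uses the halving algorithm [3, 13]. Section 4.2 combines the binary search of [14] with a dimension argument of the kind used by Tzeng [16]. A lock whose destination can be recognized by only one of many tests goes back to Vasilevskii's lower bound for conformance testing [17].

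## 2 Preliminaries

### 2.1 Basic Definitions

The target is $M=(Q,\tau,q_0,\gamma)$, with transition function $\tau:Q\times\{0,1\}\to Q$ and output function $\gamma:Q\to\{0,1\}$. We write $\lambda$ for the empty string and $qs$ for the state reached from $q$ by the string $s$. The $|s|+1$ outputs along that walk, beginning with $\gamma(q)$, are denoted by $q\langle s\rangle$.

The *cover time* of $M$ is the least $t$ for which, from each state, a uniformly random string of length $t$ visits all of $Q$ with probability at least $1/2$. When it is finite, $M$ is strongly connected. We let $\pi$ denote the stationary distribution of the random walk.

The learner is given upper bounds $n$ on $|Q|$ and $C$ on the cover time. Since $|Q|\le C+1$, we may assume $2\le n\le C$. We may also assume that $M$ is minimal, because merging equivalent states changes no observation and does not increase the cover time.

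### 2.2 The Learning Models

#### 2.2.1 The noise free model

The learner starts at $q_0$. In one *step* it chooses a symbol, moves accordingly, and sees the output of the new state. It finally outputs a DFA with a designated state. It *exactly learns* $M$ if that state is equivalent to the state of $M$ at which the walk ended. It may fail with probability $\delta$. *Time* counts both steps and computation on a unit-cost random access machine.

We fix
$$\Lambda=\lceil c\log(nC/\delta)\rceil,\qquad L=\Lambda C,$$
where $c$ is a large constant. The notation $\tilde O$ hides fixed powers of $\Lambda$. An event is *negligible* if its probability, given the run up to the start of the operation concerned, is at most $(nC\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$, with constants independent of $c$.

Each of our algorithms is correct, and meets its stated bound, unless one of $(nC\Lambda)^{O(1)}$ negligible events occurs. For large $c$ these have total probability at most $\delta$. An algorithm that exceeds its bound is stopped, so all bounds hold in the worst case.

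#### 2.2.2 The noisy model

Here the learner is also given $\alpha>0$. Each observation, conditioned on everything that precedes it, is wrong with probability at most $1/2-\alpha$. This includes the independent noise of fixed rate studied in [15], as well as rates that depend on the state. The hypothesis must predict the true outputs.

### 2.3 Random Walks

A string $r$ is *covering* if for all $q,q'\in Q$ some prefix $p$ of $r$ satisfies $qp=q'$. A *scramble* is the concatenation of $\Lambda$ independent random strings. Each is obtained by choosing a length uniformly in $\{0,\dots,2C-1\}$ and then choosing uniform symbols.

**Lemma 2.1** *(a) It is negligible that a uniformly random string of length $L$ is not covering. (b) For every $q\in Q$ and $B\subseteq Q$, a scramble $z$ satisfies $|\Pr[qz\in B]-\pi(B)|\le 1/(8n)$.*

**Proof:** From a fixed state, each block of $C$ random symbols visits all of $Q$ with conditional probability at least $1/2$. The probability in (a) is therefore at most $n2^{-\Lambda}$.

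For (b), let $N_t(q,x)$ be the expected number of visits to $x$ at times $0,\dots,t-1$ of a random walk from $q$. Stopping at the first visit gives $N_C(q,x)\le N_C(x,x)$. Averaging over $q$ according to $\pi$ gives $C\pi(x)\le N_C(x,x)$. A walk from any $q$ reaches $x$ by time $C$ with probability at least $1/2$, so $N_{2C}(q,x)\ge C\pi(x)/2$.

Thus one piece of a scramble leads from any $q$ to $x$ with probability at least $\pi(x)/4$. It also preserves $\pi$. Each piece therefore contracts the total variation distance to $\pi$ by a factor of $3/4$, and $(3/4)^\Lambda\le 1/(8n)$. ∎

## 3 Simulating a Reset

In this section we convert any procedure that uses a reset into one that does not. There is no noise until Section 5.

A *$(J,\ell)$-procedure* is a randomized algorithm that asks at most $J$ queries, each a string of length at most $\ell$, and runs in time $\tilde O(J\ell)$. These limits are enforced whatever answers it receives. We always take $\ell\ge C$, with $J$ and $\ell$ polynomial in $n$, $C$ and $\Lambda$. The procedure is *run from* a state $x$ if every query $e$ is answered by $x\langle e\rangle$. It *solves* a task if, for each $x\in Q$, it is negligible that the run from $x$ gives an incorrect result.

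The following is Theorem 1 of [15] with confidence parameter $2^{-\Lambda}$, together with the query bounds from its proof. It applies to every start state, since the cover time does not depend on that state.

**Lemma 3.1 (Ron and Rubinfeld)** *There is an $(O(nL),O(L))$-procedure, Exact-Learn-with-Reset, that solves the task of finding a DFA isomorphic to $M$ up to the choice of start state.*

Given such a DFA, the learner finishes by executing a homing sequence, whose outputs determine the current state. A minimal DFA has a homing sequence of length at most $n^2$, computable in time $O(n^3)$ (see [11, 12]). It therefore suffices to simulate the procedure of Lemma 3.1.

### 3.1 Learning When a Landmark Can Be Reached

**Definition 3.1** A *landmark* is a pair $(g,o)$ for which the *entry set* $A=\{q:q\langle g\rangle=o\}$ is nonempty. Its *exit set* is $X=\{qg:q\in A\}$. A *fork* is a triple $(e,o_0,o_1)$ such that $o_0\ne o_1$ and each $o_b$ equals $x\langle e\rangle$ for some $x\in X$. The length of the fork is $|e|$.

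A *return* is an execution of $g$ that produces the outputs $o$. After a return the learner is certainly in $X$. A *trial* of $e$ is a return followed immediately by an execution of $e$. Its *answer* is the output sequence seen on $e$.

A *record* is a list of strings with the answers obtained in trials. A state $x$ *explains* a record if the answer listed for each $e$ is $x\langle e\rangle$. To *audit* a record $R$, we repeat the following $|R|\Lambda$ times: make a return, then choose a uniformly random entry of $R$ and execute its string. An answer that differs from the recorded one gives a fork.

**Lemma 3.2** *If no state of $X$ explains $R$, it is negligible that the audit is completed without finding a fork. This holds however the returns are made.*

**Proof:** The state reached by a return disagrees with at least one entry of $R$, and the entry to be executed is chosen after the return. Each repetition thus finds a fork with conditional probability at least $1/|R|$. ∎

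To *extend* the landmark by a fork $(e,o_0,o_1)$, we choose $b\in\{0,1\}$ uniformly. We replace $g$ by $ge$ and append $o_b$ to $o$, writing their common symbol once.

The simulation is shown in Figure 1. It leaves open how returns are made. The method that makes them is also allowed to end a phase at once by supplying a fork of length at most $\ell$.

> **Algorithm Simulate($\mathcal A$)**
>
> 1. Execute the string $0$. Let $(g,o)$ be this string and its outputs.
> 2. Repeat the following *phase* at most $\Lambda$ times:
>    - (a) Run $\mathcal A$ with fresh random bits, answering each query by a trial.
>    - (b) Audit the record of these trials.
>    - (c) If a fork was found or supplied, extend the landmark by it. Otherwise output the result of $\mathcal A$ and stop.

*Figure 1: Algorithm Simulate*

**Lemma 3.3** *Let $\mathcal A$ be a $(J,\ell)$-procedure that solves a task. Barring negligible events, Simulate($\mathcal A$) outputs a correct result. It requests at most $J(\Lambda+1)$ returns per phase, and $|g|\le 1+\Lambda\ell$ throughout.*

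**Proof:** The last sentence is immediate. Consider an extension by $(e,o_0,o_1)$. The new exit set is the image under $e$ of $\{x\in X:x\langle e\rangle=o_b\}$. For $b=0,1$ these are disjoint nonempty subsets of $X$. So the new exit set is nonempty and has expected size at most $|X|/2$.

Let $Z_i$ be the size of the exit set after $i$ extensions, or $0$ if the algorithm stops or fails earlier. Then $\Pr[Z_\Lambda\ge1]\le \mathbf E[Z_\Lambda]\le n2^{-\Lambda}$. Thus we may assume that some phase ends without a fork.

By Lemma 3.2 we may assume that some state $x$ explains the record of that phase. The result is then the one that $\mathcal A$ gives when run from $x$ with the same random bits. The state $x$ may depend on these bits. However, by a union bound over $Q$, it is negligible that the bits lead to an incorrect result from any state at all. ∎

### 3.2 Reaching a Landmark by Random Search

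The entry set may be rarely visited, so we aim for it from a frequently visited state. For a string $p$, let $w(p)=\pi(\{q:qp\in A\})$. An *approach* is a string $p$ with $|p|\le L$ and $w(p)\ge1/(2n)$. By Lemma 2.1, an approach $p$ and a scramble $z$ satisfy
$$\Pr[qzp\in A]\ \ge\ \frac1{3n}\qquad\text{for every } q\in Q. \tag{1}$$
A *slow return* executes $zpg$ with fresh scrambles $z$ until the final $g$ is a return. A *slow trial* is a trial that begins with a slow return.

**Lemma 3.4** *Barring negligible events, an approach can be found in time $\tilde O(nC(C+|g|))$, and each slow return then takes time $\tilde O(n(C+|g|))$.*

**Proof:** Draw a random string $r$ of length $L$, which we may assume is covering. For each prefix $p$ of $r$, execute $zpg$ a total of $n\Lambda$ times, with a fresh scramble each time. Select the prefix that gave the most returns.

Some state has stationary probability at least $1/n$, and some prefix $p$ takes that state into $A$. For this prefix each attempt succeeds with conditional probability at least $7/(8n)$. For a prefix that is not an approach, the conditional probability is at most $5/(8n)$. By Chernoff bounds, barring negligible events, the first prefix gives more than $3\Lambda/4$ returns and each of the latter gives fewer. So the selected prefix is an approach.

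By (1), a slow return needs more than $n\Lambda$ attempts with probability at most $e^{-\Lambda/3}$. ∎

Finding an approach in each phase and using only slow returns, we obtain:

**Corollary 3.5** *A task solved by a $(J,\ell)$-procedure can be solved without a reset, from any current state, in time $\tilde O(n\ell(J+C))$, barring negligible events.*

With Lemma 3.1 this already gives exact learning in time $\tilde O(n^2C^2)$.

## 4 Exact Learning without Reset

We now apply Simulate to Exact-Learn-with-Reset with faster returns. Throughout this section $J=\tilde O(nC)$ and $\ell=\tilde O(C)$, so that $|g|=\tilde O(C)$. We first count steps alone, and then computation as well.

### 4.1 Learning When Only Steps Are Counted

Draw a random string $r$ of length $L$, which we may assume is covering. Let $V$ be the set of DFAs on the states $\{1,\dots,n\}$, with a start state, that reproduce every output observed so far. Initially $|V|\le n^{2n+1}2^n$. The set always contains a copy of $M$, padded with unreachable states. So $V$ can lose at least half of its members at most $K=O(n\log n)$ times in the whole run.

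Each member of $V$ predicts the outputs of every continuation of the walk. To make a return, we repeat the following attempt until it succeeds.

- If for some prefix $p$ of $r$ at least half of $V$ predicts that $pg$ ends in a return, execute $pg$. Call this attempt *confident*.
- Otherwise execute $pg$ for a uniformly random prefix $p$ of $r$. Call this attempt *blind*.

A confident attempt that fails removes at least half of $V$, and so does a blind attempt that succeeds. There are thus at most $K$ attempts of these two kinds.

Since $r$ is covering and $A\neq\emptyset$, each blind attempt succeeds with conditional probability at least $1/(L+1)$. Barring negligible events, each wait for a blind success lasts at most $(L+1)\Lambda$ blind attempts. Finally, the successful confident attempts are no more numerous than the returns requested. By Lemma 3.3, the total number of attempts is at most
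$$K+(K+1)(L+1)\Lambda+\Lambda J(\Lambda+1)=\tilde O(nC).$$
Each attempt and each query takes $\tilde O(C)$ steps, and the final homing sequence takes at most $n^2$. This proves our first theorem.

**Theorem 1** *There is an algorithm that uses no reset and, with probability at least $1-\delta$, exactly learns any DFA with at most $n$ states and cover time at most $C$ in $\tilde O(nC^2)$ steps.*

### 4.2 Learning When Computation Is Also Counted

We replace $V$ by a single DFA that guesses which strings lead from the exit set back to the entry set. If the exit set has several states, learning this DFA may break down. We then obtain a fork, but its string contains a copy of $g$. Extending by such forks would double $|g|$ in each phase, so we first show how to shorten them.

#### 4.2.1 Shortening a Fork

**Lemma 4.1** *Given a landmark $(g,o)$ and a fork with string $y$, where $|g|,|y|=\tilde O(C)$, a fork of length less than $n$ can be found without a reset in time $\tilde O(nC^2+n^3C)$, barring negligible events.*

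**Proof:** We give a $(\tilde O(C+n^2),\tilde O(C))$-procedure for this task and apply Corollary 3.5. That simulation uses a separate landmark of its own, and only slow returns.

Suppose the procedure is run from $x$. It draws a random string $r$ of length $L$ and queries $pgy$ for every prefix $p$. If $r$ is covering, $xp$ ranges over all of $Q$. The answers then reveal prefixes $p_0,p_1$ such that $xp_0,xp_1\in A$, and such that $x_0=xp_0g$ and $x_1=xp_1g$ give different outputs on $y$.

Say that a string $s$ *separates* if $\gamma(x_0s)\ne\gamma(x_1s)$. This is decided by the two queries $p_0gs$ and $p_1gs$. Truncate $y$ so that it separates, and let $y^{>j}$ denote $y$ without its first $j$ symbols.

The procedure keeps a set of strings $U$, initially $\{\lambda\}$. An index $j$ is *live* if $uy^{>j}$ separates for some $u\in U$. The index $0$ is always live. The procedure repeats the following.

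- If $|y|$ is live, some $u\in U$ separates. Output the fork $(u,x_0\langle u\rangle,x_1\langle u\rangle)$.
- Otherwise find, by binary search, a live $j$ such that $j+1$ is not live. Take $u\in U$ for which $uy^{>j}$ separates, and add $u'=uy_{j+1}$ to $U$.

To bound the number of iterations, let $v_s=\mathbf 1_{x_0s}-\mathbf 1_{x_1s}\in\mathbb R^Q$, where $\mathbf 1_q$ is the unit vector of $q$. When $u'$ is added, consider the vector $f$ given by $f(q)=\gamma(qy^{>j+1})$. It is orthogonal to $v_s$ for every earlier $s\in U$, because $j+1$ is not live. It is not orthogonal to $v_{u'}$, because $u'y^{>j+1}=uy^{>j}$ separates.

As $v_\lambda\neq0$, the vectors $v_s$ for $s\in U$ are linearly independent. The coordinates of each sum to zero, so $|U|\le n-1$. Each new string is one symbol longer than an earlier one, so all have length less than $n$. An iteration uses $\tilde O(n)$ queries, which gives the stated bounds. ∎

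#### 4.2.2 Learning the Way Back

We use Angluin's algorithm [2] as improved by Rivest and Schapire [14] (see also [10]), and denote it by $\mathcal B$. It is deterministic and has the following guarantee. Suppose that its membership queries and counterexamples agree with a language accepted by a DFA with at most $n$ states, and that the counterexamples have length at most $m$. Then $\mathcal B$:

- proposes only DFAs with at most $n$ states;
- receives at most $n$ counterexamples;
- asks $O(n^2+n\log m)$ membership queries, each of length $O(n+m)$.

Its table has $O(n^2)$ entries, and a direct implementation takes time $\tilde O(n^3(n+m))$.

At the start of each phase we find an approach $p$ and start a new copy of $\mathcal B$. We answer a membership query $u$ by making a slow trial of $ug$, and say "yes" exactly when the final $g$ is a return. These trials are stored in a second record $R'$. Let $H$ be the latest DFA proposed by $\mathcal B$.

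Once $\mathcal B$ has made its first proposal, we serve the first request of Simulate by a slow return. Every later request in the phase comes immediately after a trial of some string $e$, and is served as in Figure 2.

> **Procedure Guided-Return($e$)**
>
> 1. If $H$ accepts $e\rho$ for some $\rho$, take a shortest such $\rho$ and execute $\rho g$. If this ends in a return, stop. Otherwise a trial of $e\rho g$ has just been completed; set $u=e\rho$.
> 2. If $H$ accepts no string $e\rho$, make slow trials of $ezpg$, with fresh scrambles $z$, until one ends in a return. Set $u=ezp$ for that $z$.
> 3. Add the trial of $ug$ to $R'$. Give $u$ to $\mathcal B$ as a counterexample, and run $\mathcal B$ until its next proposal.
> 4. Make a slow return.

*Figure 2: Procedure Guided-Return*

In Step 1 we have $|\rho|<n$, so all counterexamples have length at most $m=\ell+n+3L=\tilde O(C)$. By (1), it is negligible that Step 2 needs more than $n\Lambda$ trials. We say that $\mathcal B$ *breaks down* if it cannot proceed, or would exceed one of the bounds above for this value of $m$.

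**Lemma 4.2** *If $\mathcal B$ breaks down, then no state of $X$ explains $R'$.*

**Proof:** Suppose that $x$ explains $R'$. The language $\{u:xu\in A\}$ is accepted by the DFA with the transitions of $M$, start state $x$ and accepting set $A$. Every membership answer given to $\mathcal B$ is correct for this language. A string $u$ from Step 1 is accepted by $H$ and lies outside the language. A string $u$ from Step 2 is rejected by $H$ and lies in the language. So the guarantee of $\mathcal B$ applies, and it does not break down. ∎

If $\mathcal B$ breaks down, we audit $R'$ using slow returns. By Lemmas 4.2 and 3.2 this gives a fork, whose length is $\tilde O(C)$. Lemma 4.1 turns it into a fork of length less than $n\le\ell$. We supply that fork to Simulate, which ends the phase.

#### 4.2.3 Bounding the Error and the Running Time

Correctness follows from Lemma 3.3, which does not depend on how returns are made. The negligible events involved are those of Lemmas 3.2–3.4 and 4.1, and a long wait in Step 2. There are polynomially many of them. If none occurs, the time spent in a phase is the sum of:

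- $\tilde O(nC^2)$ for finding an approach;
- $\tilde O(nC^2)$ for Exact-Learn-with-Reset, its audit and all executions of Step 1, since there are $\tilde O(nC)$ requests and $\rho$ is found by running $H$ on $e$ and searching its graph;
- $\tilde O(n^3C)$ for the computation of $\mathcal B$;
- $\tilde O(n^3C)$ for slow returns and slow trials;
- $\tilde O(nC^2+n^3C)$ for at most one use of Lemma 4.1.

For the fourth item, note that Steps 2–4 are reached at most $n+1$ times and that $|R'|=\tilde O(n^2)$. Hence there are $\tilde O(n^2)$ slow returns and trials, each costing $\tilde O(nC)$. There are at most $\Lambda$ phases, and the final homing takes time $O(n^3)$. We conclude:

**Theorem 2** *There is an algorithm that uses no reset and, with probability at least $1-\delta$, exactly learns any DFA with at most $n$ states and cover time at most $C$ in time $\tilde O(nC^2+n^3C)$.*

## 5 Exact Learning with Noisy Outputs

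With noise, the learner cannot tell at once whether it has made a return. We first show how to recover the true outputs of a string that is repeated many times. We then arrange the algorithm of Section 3 so that this is all it needs.

### 5.1 Decoding a Repeated String

Let $k=\lceil\Lambda/\alpha^2\rceil$ and $m=n+3nk$.

**Lemma 5.1** *For any nonempty string $Y$, the learner can execute $Y^m$ and compute the true output sequence of the last execution of $Y$. This takes time $O((|Y|+n)nk)$ and fails with probability at most $2n(|Y|+1)e^{-2\Lambda}$.*

**Proof:** The states at which successive executions begin form an orbit of the map $q\mapsto qY$. After the first $n$ executions they are periodic, with some period $P^*\le n$.

Fix a position $j\in\{0,\dots,|Y|\}$. Let $a_i$ and $\hat a_i$ be the true and the observed output at position $j$ of the $i$th execution. Consider the ranges of indices $I_1=(n,n+nk]$ and $I_2=(n+nk,m]$. For $P\le n$ and $i>n$, let $b^P_i$ be the majority of $\hat a_{i'}$ over the first $k$ indices $i'\in I_1$ with $i'\equiv i\pmod P$. Ties are broken in a fixed way, so the sequence $b^P$ has period $P$.

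The decoder keeps one set of candidate periods, initially $\{1,\dots,n\}$, and treats the positions in turn. At position $j$ it computes $b^P_m$ for each remaining candidate. While two candidates $P,P'$ disagree on this bit, it compares $b^P$ and $b^{P'}$ with $\hat a$ on $I_2$ and discards the one with fewer agreements (either one in case of a tie). It then outputs the common bit.

There are fewer than $n$ comparisons in all, each taking time $O(nk)$. The remaining work is $O(nk)$ per position.

For a fixed position, Hoeffding's bound shows that $b^{P^*}_i=a_i$ for all $i>n$, except with probability $ne^{-2\alpha^2k}\le ne^{-2\Lambda}$. The bound applies because the number of errors in a predetermined set of observations is dominated by a binomial variable with parameter $1/2-\alpha$.

Now consider any $P$ for which $b^P$ differs from $(a_i)_{i>n}$. Two sequences with periods $P$ and $P^*$ that agree on $P+P^*$ consecutive indices are equal [6]. So these two differ on at least $k$ indices of $I_2$. That set of indices is determined before any $\hat a_i$ with $i\in I_2$ is observed. The probability that at least half of the observations on it are wrong is therefore at most $e^{-2\Lambda}$.

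Take a union bound over all positions and all $P$. Outside an event of the stated probability, $P^*$ wins every comparison it enters, and every output bit is correct. ∎

### 5.2 Learning in Batches

A *batch* is a random string $Y$ that is chosen in advance and decoded by Lemma 5.1. Decoding gives $q\langle Y\rangle$ for a state $q$ that may depend on $Y$. This dependence is harmless. If a property of the noise free execution of $Y$ fails with probability at most $\varepsilon$ from each fixed state, then it holds from all states at once with probability at least $1-n\varepsilon$.

We run Simulate on Exact-Learn-with-Reset, implementing each operation by a batch. Below, every occurrence of $z$ is a fresh scramble.

1. *The initial landmark.* Decode the string $0$.
2. *Finding an approach $p$.* The walk in the proof of Lemma 3.4 does not depend on the outputs seen during it. Treat it as one batch.
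3. *A trial of $e$.* Use a batch of $n\Lambda$ blocks $zpge$. Take the answer from the first block in which $g$ produces $o$. By (1), from a fixed state there is no such block with probability at most $e^{-\Lambda/3}$.
4. *An audit of $R$.* Use one batch of $n|R|\Lambda$ blocks $zpge$, with each $e$ drawn independently and uniformly from $R$. Suppose that no state of $X$ explains $R$. From a fixed state, each block then exhibits a fork with conditional probability at least $1/(3n|R|)$. All blocks fail to do so with probability at most $e^{-\Lambda/3}$.
5. *The final homing.* Decode the homing sequence, unless it is empty. The outputs of its last execution determine the current state.

### 5.3 Bounding the Error and the Running Time

All batches have length polynomial in $n$, $C$ and $\Lambda$, so decoding errors are negligible. The failures of operations 2–4 remain negligible after the union bound over states.

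Barring these events, every answer equals $x\langle e\rangle$ for some $x\in X$, every reported fork is a fork, and every unexplained record yields a fork. These are the only properties of trials and audits used in the proof of Lemma 3.3. Hence the result is correct.

There are $\tilde O(nC)$ batches, of total length $\tilde O(n^2C^2)$. Lemma 5.1 multiplies this by $O(nk)=\tilde O(n/\alpha^2)$. We have shown the following.

**Theorem 3** *In the noisy model there is an algorithm that uses no reset and, with probability at least $1-\delta$, exactly learns any DFA with at most $n$ states and cover time at most $C$ in time $\tilde O(n^3C^2/\alpha^2)$. The hidden factor does not depend on $\alpha$.*

## 6 A Lower Bound

In this section the learner may reset the automaton at no cost. Observations are flipped independently with probability exactly $1/2-\alpha$, so $\alpha=1/2$ is the noise free case.

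### 6.1 The Automata

Fix integers $k,d\ge1$ with $d2^d\le2^k$. We first define an automaton $M_0$. Its start state $h$ is called the *hub*. Its transitions are as follows.

- From $h$, the symbol $0$ leads to $D_{k+d}$ and $1$ leads to $h'$. From $h'$, the symbol $0$ leads to $E^1_0$ and $1$ leads to $P_\lambda$.
- For $1\le i\le k+d$, both symbols lead from $D_i$ to $D_{i-1}$, where $D_0$ means $E^0_0$.
- For $|u|<d$, the symbol $\sigma$ leads from $P_u$ to $P_{u\sigma}$, where $P_t$ means $T_t$ when $|t|=d$.
- For $|u|<d$, the symbol $\sigma$ leads from $T_{\sigma u}$ to $T_u$, and the other symbol leads to $D_{|u|}$. Here $T_\lambda$ means $E^1_0$.
- For $\beta\in\{0,1\}$ and $0\le i<k$, the symbol $0$ leads from $E^\beta_i$ to $E^\beta_{i+1}$, and $1$ leads to $h$. Both symbols lead from $E^\beta_k$ to $h$.

Only $E^1_k$ has output $1$.

Let $\theta=(a,b,t)\in\{0,1\}^k\times\{0,1\}^k\times\{0,1\}^d$. The automaton $M_\theta$ consists of a *lower* and an *upper* copy of $M_0$, and starts at the lower hub. We make three changes.

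- The states $E^0_k$ and $E^1_k$ of both copies lead to the lower hub.
- The lower $D_{k+d}$ is replaced by a lock $F_0,\dots,F_{k-1}$, entered at $F_0$. From $F_i$, the symbol $a_{i+1}$ leads to $F_{i+1}$ and the other symbol leads to the lower $D_{k+d-i-1}$. Here $F_k$ means the upper $D_d$.
- The upper $D_{k+d}$ is replaced in the same way by a lock with combination $b$. Wrong symbols lead to the corresponding upper $D$ states, and the full combination leads to the upper $T_t$.

Each of these automata has at most $6\cdot2^d+10k$ states.

A walk from a hub to the next hub is a *round*. A round consists of a *head*, which ends in some $E^\beta_0$, and a *tail*. The head is $0$ followed by $k+d$ symbols, or $10$, or $11$ followed by $2d$ symbols. The tail is either $0^i1$ with $i<k$, or $0^k$ followed by one symbol; in the latter case we call it *full*. Thus an input string is divided into rounds in the same way in all our automata, and a round has at most $3k+3$ steps.

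**Lemma 6.1** *There is a constant $c_0\ge1$ such that $M_0$ and every $M_\theta$ have cover time at most $c_0k2^k$.*

**Proof:** Consider a random walk on $M_\theta$, and fix one of the two copies. The rounds that begin at its hub are independent and identically distributed. In such a round, each of the following events has probability at least $2^{-k-2}$:

- the lock is traversed to its end;
- the lock is entered, its first symbol is wrong, and the tail is full;
- the head is $10$ and the tail is full.

Together these events visit every state of the copy except the $P$ and $T$ states. There are fewer than $3\cdot2^d$ of those, and a round visits each with probability at least $2^{-d-2}$. For $T_u$, the round must read $11$, then $d$ symbols ending in $u$, and then repeat the first $d-|u|$ of them.

Let $N=64\cdot2^k$. Since $2^{k-d}\ge d$, the first $N$ rounds from this hub miss some state of the copy with probability at most $3e^{-16}+3\cdot2^de^{-16d}<1/8$.

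A round moves from the lower hub to the upper with probability $2^{-k-1}(1-2^{-k})$, and from the upper to the lower with probability $2^{-k}$. Both values lie in $[2^{-k-2},2^{-k}]$. So the expected number of rounds until $N$ have been made from a given hub is at most
$$N+(1+N2^{-k})2^{k+2}=324\cdot2^k .$$
By Markov's inequality, with probability at least $3/4$ both hubs have had $N$ rounds within $2592\cdot2^k$ rounds. Any state reaches a hub within $3k+3$ steps. Hence $O(k2^k)$ steps cover $M_\theta$ with probability at least $1/2$.

For $M_0$, the estimate for a single copy suffices, with the first two events replaced by the event that the head begins with $0$ and the tail is full. ∎

### 6.2 Bounding the Number of Steps

For a sequence of steps and resets, let $\Delta_\theta$ be the number of steps after which the true outputs of $M_0$ and $M_\theta$ differ.

**Lemma 6.2** *For any sequence with at most $S$ steps, $\sum_\theta\Delta_\theta\le S/k$. Moreover, the states in which it leaves $M_0$ and $M_\theta$ are not equivalent.*

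**Proof:** Cut the sequence into *epochs* at every reset and after every full tail. The cuts do not depend on $\theta$. Each epoch starts at the lower hub of $M_\theta$ and contains at most one visit to a state $E^\beta_k$. The outputs can differ only at that visit.

They differ there only if the round began at the upper hub and its head is $0bt$. For the round to begin at the upper hub, an earlier round of the same epoch must have a head beginning with $0a$.

An epoch therefore contributes to $\Delta_\theta$ for at most one pair $(b,t)$. The number of possible values of $a$ is at most the number of its completed rounds that begin with $0$. Each such round has more than $k$ steps, which proves the first claim.

For the second claim, finish the current round and execute the round $10\,0^k\,0$. This brings $M_\theta$ to the lower hub. Then execute $0a0^d1$ followed by $0bt0^k$. Now $M_\theta$ outputs $1$ and $M_0$ outputs $0$. ∎

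Suppose that a learner takes at most $S$ steps, and exactly learns each of these automata with probability at least $2/3$. Run it on $M_0$. By Lemma 6.2, some $\theta$ satisfies
$$\mathbf E[\Delta_\theta]\le \frac{S}{k2^{2k+d}}. \tag{2}$$
By the same lemma, no transcript of moves, observations and final hypothesis is successful for both $M_0$ and $M_\theta$. The two distributions of transcripts are therefore at total variation distance at least $1/3$.

Couple the two runs by using the same random bits and the same noise. They coincide unless $\Delta_\theta\ge1$ in the run on $M_0$. Hence $\mathbf E[\Delta_\theta]\ge1/3$.

If $\alpha\le1/4$ we can say more. By the chain rule, the Kullback–Leibler divergence of the first transcript distribution from the second is
$$\mathbf E[\Delta_\theta]\cdot2\alpha\ln\frac{1+2\alpha}{1-2\alpha}\ \le\ 16\alpha^2\,\mathbf E[\Delta_\theta].$$
By Pinsker's inequality this divergence is at least $2/9$. Combining the two cases, $\mathbf E[\Delta_\theta]\ge1/(72\alpha^2)$ for every $\alpha\le1/2$. With (2) we get
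$$S\ \ge\ \frac{k2^{2k+d}}{72\alpha^2}. \tag{3}$$

It remains to choose the parameters. Let $n$ be large and let $n\le C\le2^{n/20}$. Take the largest $k$ with $c_0k2^k\le C$. Then take the largest $d$ with $2^d\le n/12$ and $d2^d\le2^k$.

The automata then have at most $n$ states and cover time at most $C$, and so do their minimal versions. Furthermore, $k2^{2k}=\Omega(C^2/\log C)$ and $2^d=\Omega(\min\{n,C/\log^2C\})$. Substituting in (3) gives our last theorem.

**Theorem 4** *Let $n$ be sufficiently large, let $n\le C\le2^{n/20}$, and let $0<\alpha\le1/2$. Suppose that an algorithm exactly learns every DFA with at most $n$ states and cover time at most $C$, with probability at least $2/3$, under noise of rate $1/2-\alpha$. Then, even with free resets, its worst-case number of steps is*
$$\Omega\!\left(\min\Big\{n,\frac{C}{\log^2C}\Big\}\cdot\frac{C^2}{\alpha^2\log C}\right),$$
*and in particular $\Omega\big(nC^2/(\alpha^2\log^3C)\big)$.*
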